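# Can Ontology Embeddings Use Simple Regions? Exponential Lower Bounds for Polyhedral and Input-Convex Models of Quasi-Chained Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Gutiérrez-Basulto and Schockaert showed that finite models of quasi-chained ontologies can be embedded by representing relations as convex regions. We show that their result does not survive the usual ways of making regions compact, however many dimensions are used. Our lower bounds concern one fixed datalog program, with three rules and one constraint, which has to be satisfied exactly. First, we give consistent databases with $n$ constants and fewer than $5n$ facts for which every polyhedral model has a region that needs $2^{n-2}$ half-spaces. For quasi-chained datalog with unary and binary relations, this is optimal up to a factor of $4+o(1)$. The same lower bound holds for the total degree of quantifier-free polynomial descriptions of closed convex regions. Second, for another family of databases with $O(n)$ facts, a convex model whose regions are given by input-convex neural networks needs $2^{\Omega(n)}$ neurons, for any depth and any convex non-decreasing activations. Both bounds rest on a rigidity property: every closed convex model of these knowledge bases contains a copy of a polytope from the original convex-hull construction.

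## 1 Introduction

Region-based embeddings represent the entities of a knowledge base (KB) as vectors and its relations as sets of tuples of vectors. A rule then becomes a spatial condition on these sets. If an embedding meets the conditions for all rules of an ontology, its predictions are consistent and deductively closed, even for entities that are added later.

This view was introduced by Gutiérrez-Basulto and Schockaert (2018). They proved that every finite model of a *quasi-chained* ontology can be represented using convex regions. Their construction gives each of the $n$ objects its own coordinate and takes the convex hull of the tuples in each relation. They also showed that $n-1$ dimensions can be necessary. As the main next step, they proposed to obtain practical models by restricting the type of regions.

Many such restrictions have since been studied, including boxes (Abboud et al. 2020), parallelograms (Pavlović and Sallinger 2023), octagons (Charpenay and Schockaert 2024) and ordering constraints (Pavlović, Sallinger, and Schockaert 2024). In each case, a region for $d$-dimensional entities is an intersection of $O(d)$ half-spaces. Several limitations of these models are known, but they depend on the shape of the regions. One might therefore still hope that a better shape, together with polynomially many dimensions, would recover the full convex-hull result. One might also hope to avoid choosing a shape, by learning a convex scoring function with a neural network.

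**Objective and Contributions.** We show that neither approach can succeed with polynomial size. All our lower bounds use a single datalog program $\Sigma_0$. It says that a relation $T$ is transitive, that two other relations preserve $T$, and that $T$ does not lead from a "high" object to a "low" one.

Our starting point is that $\Sigma_0$ can leave a convex model no freedom. For suitable databases, if the region of $T$ is closed, then it must agree with the convex-hull construction on a simplex spanned by entity vectors (Proposition 1). By adding rules and facts about fresh relations, the same can be enforced for any finite model of a quasi-chained datalog program of arity at most two (Proposition 2). We derive two lower bounds, neither of which depends on the dimension.

1. For a database with $n$ constants and $5n-1$ facts, a closed region for $T$ cannot be described by fewer than $2^{n-2}$ linear inequalities, nor by polynomial inequalities of smaller total degree (Proposition 3). Conversely, $2^n+2n+4$ linear inequalities per region suffice for every satisfiable quasi-chained datalog KB with $n$ constants and arity at most two (Proposition 4).
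2. Deep networks can encode exponentially many half-spaces compactly, so they require a different argument. For infinitely many $n$, there is a database with $n$ constants and $O(n)$ facts for which an input-convex network describing the region of $T$ needs $2^{\Omega(n)}$ neurons (Proposition 5).

These bounds are about exact satisfaction of the rules, and about descriptions without auxiliary variables. Section 6 shows that compact models do exist when some of our assumptions are dropped. To our knowledge, no superpolynomial lower bound was previously known for general polyhedral or input-convex models of quasi-chained datalog.

Proofs that are not given in the main text are in the appendix.

## 2 Background

We recall the geometric semantics of rules and then fix how the size of a region is measured.

### 2.1 Rules and Geometric Models

**Syntax.** A *datalog program* is a finite set of rules $B_1\wedge\dots\wedge B_t\to H$ and constraints $B_1\wedge\dots\wedge B_t\to\bot$, with $t\ge1$. We assume that these contain no constants, that every head variable occurs in the body, and that no variable is repeated within a body atom. The last assumption is needed for the convex-hull construction: by taking a midpoint, one sees that $R(X,X)\to\bot$ has no convex model containing $R(a,b)$ and $R(b,a)$.

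A program is *quasi-chained (QC)* if every body atom $B_i$ shares at most one variable with $B_1\wedge\dots\wedge B_{i-1}$. A KB $(\Sigma,D)$ consists of a program and a database, i.e. a finite set of facts. A *model* of the KB is a set of facts that contains $D$ and satisfies $\Sigma$.

**Semantics.** For datalog, the notion of Gutiérrez-Basulto and Schockaert (2018) amounts to the following, where $\oplus$ is concatenation.

**Definition 1 (Convex geometric model).** A $d$-dimensional *convex geometric model* $\eta$ of $(\Sigma,D)$ gives each constant $a$ a vector $\eta(a)\in\mathbb R^d$ and each $k$-ary relation name $R$ a convex set $\eta(R)\subseteq\mathbb R^{kd}$. Reading $R(v_1,\dots,v_k)$ as $v_1\oplus\dots\oplus v_k\in\eta(R)$, we require that all facts of $D$ hold, and that all rules and constraints hold for every assignment of vectors to their variables.

We say that $\eta$ *represents* a model $\mathcal M$ if the facts it satisfies, over the constants of $\mathcal M$, are exactly those of $\mathcal M$.

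**Notation.** For a finite set $O$, let $\Delta_O$ be the simplex of probability vectors on $O$, with vertices $e_a$. For $S\subseteq O$ we write $x(S)=\sum_{a\in S}x_a$. For a binary relation $R$, the set of $R$-successors of elements of $S$ is $R[S]$. The *hull model* of a finite model $\mathcal M$ is given by
$$\eta(a)=e_a,\qquad \eta(R)=\mathrm{CH}\{e_{a_1}\oplus\dots\oplus e_{a_k}\mid R(a_1,\dots,a_k)\in\mathcal M\},$$
where CH denotes the convex hull. Proposition 3 of Gutiérrez-Basulto and Schockaert (2018) and its proof show that, for QC programs, this is a convex geometric model which represents $\mathcal M$.

### 2.2 Descriptions of Regions

A set is *evenly convex* if it is an intersection of open half-spaces, possibly infinitely many (Fenchel 1952). Closed convex sets and open convex sets are evenly convex, and so are intersections of such sets.

The *degree* of a region is the least value of $\sum_j\deg p_j$ such that the region is a Boolean combination of the sets $\{p_j>0\}$ and $\{p_j=0\}$, for finitely many real polynomials $p_j$. It is infinite if there is no such description. An intersection of $N$ half-spaces has degree at most $N$.

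A region can also be given as $\{z\mid s(z)\le\lambda\}$ for a scoring function $s$. The standard way to ensure that $s$ is convex is to build it with the composition rules of disciplined convex programming (Grant, Boyd, and Ye 2006).

**Definition 2 (Convex circuit).** A *convex circuit of fan-in $r$* is a sequence of real-valued functions, called nodes, of which the last is the output. Each node is one of the following:

- an *affine node*, which is an arbitrary affine function of the input;
- a *sum gate* $\sum_i w_ih_i$, with any number of earlier nodes $h_i$ and weights $w_i>0$;
- an *activation gate* $\sigma(h_1,\dots,h_k)$, with $k\le r$ earlier nodes. Here $\sigma:\mathbb R^k\to\mathbb R$ is convex, and non-decreasing in each argument that is not an affine node.

Only sum and activation gates count towards the size.

Every node is convex and continuous. Different gates may use different functions $\sigma$. An input-convex neural network (Amos, Xu, and Kolter 2017) with $N$ neurons is a convex circuit of fan-in 1 with at most $2N$ gates. Fan-in 2 also covers maxima, log-sum-exp and Euclidean norms of affine maps.

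## 3 Rigid Geometric Models

In this section, we show that rules can determine the shape of a region. Let $\Sigma_0$ be the following QC program:
$$\begin{aligned}
T(X,Y)\wedge T(Y,Z)&\to T(X,Z) &&(1)\\
T(X,Y)\wedge F(X,X')\wedge F(Y,Y')&\to T(X',Y') &&(2)\\
T(X,Y)\wedge G(X,X')\wedge G(Y,Y')&\to T(X',Y') &&(3)\\
\mathit{High}(X)\wedge T(X,Y)\wedge \mathit{Low}(Y)&\to\bot &&(4)
\end{aligned}$$

**Definition 3 (Ordered system).** An *ordered system* $\mathcal P$ consists of a finite poset $P$, two elements $0<1$ of $P$, and two order-preserving maps $f,g:P\to P$. Its database is
$$D(\mathcal P)=\{T(a,b)\mid a\le b\}\cup\{F(a,f(a)),\,G(a,g(a))\mid a\in P\}\cup\{\mathit{Low}(0),\mathit{High}(1)\}.$$
A subset $Q\subseteq P$ is *testable* if, for every up-set $U$ of $Q$ other than $\emptyset$ and $Q$, some composition of the maps $f$ and $g$ sends $U$ to $1$ and $Q\setminus U$ to $0$.

Here an up-set is an upward closed subset. Since $D(\mathcal P)$ is itself a model of $\Sigma_0$, the KB $(\Sigma_0,D(\mathcal P))$ always has a hull model.

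To compare models of different dimensions, we pull their regions back to a simplex. Given $\eta$ and a set of constants $Q$, let $\iota(x)=\sum_a x_a\eta(a)$. The *trace* of a $k$-ary relation $R$ on $Q$ is
$$\mathrm{tr}_Q(R)=\{(x_1,\dots,x_k)\in\Delta_Q^k\mid \iota(x_1)\oplus\dots\oplus\iota(x_k)\in\eta(R)\}.$$

We use the finite case of a theorem of Strassen (1965). For $R\subseteq Q\times Q$ and $x,y\in\Delta_Q$, it states that $x\oplus y\in\mathrm{CH}\{e_a\oplus e_b\mid(a,b)\in R\}$ iff $x(S)\le y(R[S])$ for all $S\subseteq Q$. For a poset, this gives the *stochastic dominance* order:
$$\begin{aligned}\mathrm{SD}(Q)&:=\mathrm{CH}\{e_a\oplus e_b\mid a,b\in Q,\ a\le b\}\\&\phantom{:}=\{(x,y)\in\Delta_Q^2\mid x(U)\le y(U)\text{ for all up-sets }U\text{ of }Q\}.\end{aligned}\tag{5}$$

**Proposition 1.** *Let $Q$ be a testable subset of an ordered system $\mathcal P$. Let $\eta$ be a convex geometric model of $(\Sigma_0,D(\mathcal P))$, of any dimension, in which $\eta(T)$ is evenly convex. Then $\mathrm{tr}_Q(T)=\mathrm{SD}(Q)$.*

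*Proof.* We first determine $\eta(T)$ on a single segment. Put $u(p)=(1-p)\eta(0)+p\,\eta(1)$ and
$$L=\{(p,q)\in[0,1]^2\mid u(p)\oplus u(q)\in\eta(T)\}.$$
The set $L$ is convex and contains $(0,0)$, $(0,1)$ and $(1,1)$. It is transitive by (1), and $(1,0)\notin L$ by (4). We claim that $p\le q$ for all $(p,q)\in L$.

Suppose that $(p,q)\in L$ with $p>q$. Then $L$ contains the diagonal of the square and a point on each side of it. By convexity, every $(t,t)$ with $0<t<1$ is an interior point of $L$. Hence the equivalence relation $L\cap L^{-1}$ has open classes on the open unit interval. As this interval is connected, there is only one class, so $L$ contains the open square.

Now take any open half-space containing $\eta(T)$. It induces an affine function $\ell$ on the square which is positive on $L$. By continuity, $\ell(1,0)\ge0$, and therefore
$$\ell(1,\tfrac12)=\tfrac12\big(\ell(1,1)+\ell(1,0)\big)>0,\qquad \ell(\tfrac12,0)=\tfrac12\big(\ell(0,0)+\ell(1,0)\big)>0 .$$
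Since $\eta(T)$ is evenly convex, both $(1,\frac12)$ and $(\frac12,0)$ belong to $L$. Transitivity gives $(1,0)\in L$, a contradiction. This proves the claim.

For a map $h:P\to P$ and $x\in\Delta_P$, let $h_*x=\sum_a x_ae_{h(a)}$. The convexity of $\eta(F)$ gives
$$\iota(x)\oplus\iota(f_*x)=\sum_a x_a\big(\eta(a)\oplus\eta(f(a))\big)\in\eta(F),$$
and likewise for $g$ and $G$. By (2) and (3), if $(x,y)\in\mathrm{tr}_P(T)$ then $(h_*x,h_*y)\in\mathrm{tr}_P(T)$ for every composition $h$ of $f$ and $g$.

Let $(x,y)\in\mathrm{tr}_Q(T)$ and let $U\ne\emptyset,Q$ be an up-set of $Q$. Choose $h$ sending $U$ to $1$ and $Q\setminus U$ to $0$. Then $\iota(h_*x)=u(x(U))$ and $\iota(h_*y)=u(y(U))$, so the claim yields $x(U)\le y(U)$. By (5), $\mathrm{tr}_Q(T)\subseteq\mathrm{SD}(Q)$. The reverse inclusion follows from the convexity of $\eta(T)$. ∎

The proof only applies the rules within the convex hull of the entity vectors. Restricting entities to a box, a ball or the non-negative orthant thus makes no difference. Moreover, (4) is only used to exclude $T(1,0)$. The conclusion therefore also holds without this constraint, for every embedding that does not predict this one non-entailed fact.

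Rigidity can be transferred from orders to arbitrary binary relations.

**Proposition 2.** *Let $\Sigma$ be a QC datalog program whose relation names have arity at most two and do not occur in $\Sigma_0$. There is a QC datalog program $\Sigma'\supseteq\Sigma\cup\Sigma_0$ with the following property. Every finite non-empty model $\mathcal M$ of $\Sigma$, over the relation names of $\Sigma$ and with set of constants $O$, can be extended by polynomially many facts about fresh relation names to a model $D'$ of $\Sigma'$ such that, in every convex geometric model $\eta$ of $(\Sigma',D')$ with $\eta(T)$ evenly convex:*

1. *the vectors $\eta(a)$, $a\in O$, are affinely independent;*
2. *the trace on $O$ of each relation of $\Sigma$ is its region in the hull model of $\mathcal M$.*

## 4 Limitations of Polyhedral Models

The polytope $\mathrm{SD}(Q)$ has few vertices, but it can have many facets. By Proposition 1, these facets cannot be avoided by choosing a different embedding.

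**Proposition 3.** *For every $n\ge3$ there is a database $D_n$, with $n$ constants and $5n-1$ facts, such that $(\Sigma_0,D_n)$ is satisfiable and the following holds. In every convex geometric model of this KB, of any dimension, if $\eta(T)$ is evenly convex then it has degree at least $2^{n-2}$.*

*Proof.* Let $m=n-2$ and $P=\{0,a_1,\dots,a_m,1\}$, where $0<a_i<1$ and the $a_i$ are pairwise incomparable. Let $f$ and $g$ fix $0$ and $1$, and put
$$f(a_i)=g(a_i)=a_{i+1}\quad(i<m),\qquad f(a_m)=0,\qquad g(a_m)=1 .$$
Both maps preserve the order. The database $D_n$ of this system has $3n-3$ facts about $T$, $2n$ facts about $F$ and $G$, and two unary facts.

In a composition of $m$ maps, the one that is applied $j$-th decides whether $a_{m+1-j}$ ends up at $0$ or at $1$. The non-trivial up-sets are the $2^m$ sets $\{1\}\cup S$ with $S\subseteq\{a_1,\dots,a_m\}$. So $P$ is testable, and $\mathrm{tr}_P(T)=\mathrm{SD}(P)$.

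Let $E$ be the affine hull of $\Delta_P^2$ and write $\ell_U(x,y)=x(U)-y(U)$. For a non-trivial up-set $U$, let $z_U$ be the average of the points $e_a\oplus e_b$ for which $a\le b$ and $a,b$ are both inside or both outside $U$. All pairs $(a,a)$ occur, so $z_U$ is an interior point of $\Delta_P^2$ in $E$. Clearly $\ell_U(z_U)=0$.

For any other non-trivial up-set $V$ we have $\ell_V(z_U)<0$. Indeed, no pair contributes positively. The pair $(a_i,1)$ contributes negatively if $a_i\in U\setminus V$, and the pair $(0,a_i)$ does so if $a_i\in V\setminus U$. Hence the hyperplanes $\{\ell_U=0\}$ are distinct, and near $z_U$ the trace coincides with the half-space $\{\ell_U\le0\}$.

Pull the polynomials describing $\eta(T)$ back to $E$ along $\iota$. Discard those that become identically zero, and let $q$ be the product of the others. Membership in the trace is locally constant at interior points of $\Delta_P^2$ where $q\neq0$. So $q$ vanishes on a relatively open part of each hyperplane $\{\ell_U=0\}$, and is thus divisible by each $\ell_U$. It follows that $\deg q\ge2^m$. ∎

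**Corollary 1.** *Consider a class of embeddings in which, for $d$-dimensional entities, all regions are closed and convex with degree at most $d^{O(1)}$. Any model of $(\Sigma_0,D_n)$ from this class has dimension $2^{\Omega(n)}$. If the regions are intersections of $O(d)$ half-spaces, it has dimension $\Omega(2^n)$.*

The corollary covers the four classes from the introduction. It also covers, for instance, intersections of polynomially many arbitrary half-spaces and ellipsoids. In contrast, the hull model of $D_n$ has dimension $n$.

**A Matching Upper Bound.** Proposition 3 is close to the worst possible case.

**Proposition 4.** *Let $\mathcal M$ be a model with $n$ constants of a QC datalog KB. Then $\mathcal M$ is represented by an $n$-dimensional convex geometric model in which each $k$-ary region is defined by at most $2^{(k-1)n}+k(n+2)$ linear inequalities.*

The construction is as follows. Let $O$ be the set of constants. Call $(S_1,\dots,S_k)$ a *cover* of $R\subseteq O^k$ if every tuple $(a_1,\dots,a_k)\in R$ has $a_i\in S_i$ for some $i$. We embed $a$ as $e_a$, and $R$ as
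$$\widehat R=\Big\{(x_1,\dots,x_k)\in\Delta_O^k\ \Big|\ \sum_i x_i(S_i)\ge1\text{ for every cover of }R\Big\}.\tag{6}$$
For $k\le2$ this is the convex hull, by Strassen's theorem. For larger $k$ it is a relaxation of the convex hull, and the appendix shows that it still satisfies the rules.

For QC datalog of arity at most two, the worst-case number of half-spaces per region thus lies between $2^{n-2}$ and $2^n+2n+4$. For every larger fixed arity it is $2^{\Theta(n)}$.

## 5 Limitations of Input-Convex Models

A region with many facets may still have a small scoring function. For the poset of Proposition 3, the inequalities in (5) can be summarized as
$$x(\{1\})-y(\{1\})+\sum_{i=1}^m\max(0,x_{a_i}-y_{a_i})\le0 .$$
This is an input-convex network with $m$ hidden neurons. We now show that for other posets, no convex circuit achieves such a compression.

**Proposition 5.** *There is a constant $\varepsilon>0$ such that, for infinitely many $n$, there is a database $D'_n$ with $n$ constants and $O(n)$ facts for which $(\Sigma_0,D'_n)$ is satisfiable and the following holds. Let $\eta$ be a convex geometric model of this KB, of any dimension, with $\eta(T)=\{z\mid s(z)\le\lambda\}$. Then every convex circuit of fan-in $r$ that computes $s$ has at least $2^{\varepsilon n-r-2}$ gates.*

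The bound remains exponential even if activation gates may have $\varepsilon n/2$ arguments.

The proof uses families of up-sets that overlap in a particular way. Call a subset of a poset *connected* if it induces a connected subgraph of the comparability graph.

**Definition 4 (Generic family).** Let $Q$ be a finite poset with least element $0$ and greatest element $1$. A family $(U_c)_{c\in C}$ of up-sets, with $|C|\ge3$, is *generic* if:

1. $U_c\setminus U_{c'}$ is connected for all $c\ne c'$;
2. for any three distinct indices, all eight cells of the Venn diagram of the corresponding sets are non-empty.

Each $U_c$ defines a facet of $\mathrm{SD}(Q)$. By rigidity, the score is constant on this facet and increases beyond it. Genericity implies that a node which is affine on three or more of these facets agrees with a *single* affine function on all of them. We then assign each facet to the first gate that is affine on it and either departs from this function nearby or is affine on at most two of the facets. Convexity allows us to show that at most $2^{r+2}$ facets are assigned to any one gate.

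**Example 1.** Let $Q$ consist of the Boolean functions of $m\ge2$ variables that depend on at most two of them, ordered by implication. For $c\in\{0,1\}^m$, let $U_c$ contain the functions that are true at $c$. This family is generic by Lemma 5 in the appendix. We have $|Q|\le5m^2$, and the permutations and negations of variables form a group with three generators and six orbits on $Q$. Proposition 1 and Lemmas 1 and 4 thus give a database with at most $75m^2$ constants that requires $2^{m-r-2}$ gates.

To make the number of constants linear in $m$, we keep only the pairs of variables that are adjacent in an expander, and replace $\{0,1\}^m$ by an expander code. The resulting constant $\varepsilon$ is very small, and we have not tried to optimize it.

## 6 Compact Geometric Models

We now examine which assumptions the lower bounds need. For a program of arity at most two, draw an arc from $R$ to $S$ if both are binary and $R$ occurs in the body of a rule with head relation $S$. The program has *binary recursion* if this graph has a directed cycle, possibly a loop.

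**Proposition 6.** *Let $\mathcal M$ be a model with $n$ constants of a QC datalog KB of arity at most two.*

1. *If the program has no binary recursion, then $\mathcal M$ is represented by a convex geometric model whose regions are each defined by at most $4n+4$ linear inequalities.*
2. *In every case, $\mathcal M$ is represented by a convex geometric model whose regions have degree at most $2n+2$, but need not be evenly convex.*

Hence, for binary relations, the exponential growth requires recursion through a binary relation. Even convexity also cannot be dropped from Proposition 3. The regions in the second part depend only on which coordinates are non-zero, as in the power-set construction of Feder and Vardi (1998).

Hull models can also be described compactly, if membership tests are allowed to solve an optimization problem. With one auxiliary variable per fact, membership is a linear program whose size is linear in $|\mathcal M|$, for fixed arity. For binary relations, this is a maximum flow problem. Hertrich and Sering (2024) showed that maximum flows in a fixed graph can be computed from the capacities by ReLU networks of polynomial size, using weights of both signs. Proposition 5 therefore needs the circuit to be convex by construction. It is not enough to assume that the region it describes is convex.

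## 7 Related Work

The closest work is that of Gutiérrez-Basulto and Schockaert (2018). Their lower bound of $n-1$ dimensions follows from Helly's theorem, using a constraint whose length grows with $n$. Their construction was adapted to attributed description logics by Bourgaux, Ozaki, and Pan (2021), and to strongly faithful $\mathcal{ELH}$ embeddings by Lacerda, Ozaki, and Guimarães (2024). Lourenço et al. (2026) obtain weakly faithful box embeddings for DL-Lite$^{\mathcal H}$, a language without composition rules. Bourgaux et al. (2024) compare the formal properties of many such methods.

Negative results have mostly concerned particular shapes. Charpenay and Schockaert (2024) give rule sets that coordinate-wise convex models cannot capture faithfully, and this class is studied further in (ICML 2026). Pavlović, Sallinger, and Schockaert (2024) show that their rule graphs, which encode ordering constraints, only exist for rule sets that generate regular languages. Our bounds allow arbitrary interactions between coordinates, and they only require the embedding to be a model of the KB.

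Hertrich and Loho (2024) proved exponential lower bounds for input-convex maxout networks, by showing that a small network yields a small extended formulation. This method cannot prove Proposition 5, since our polytopes have extended formulations of linear size. Valerdi (2024) and Bakaev et al. (2025) use the face structure of polytopes to bound the depth of input-convex networks. Our assignment of facets to gates is in the spirit of classical counting arguments for monotone circuits (Schnorr 1976).

The codes in the appendix are those of Tanner (1981) and Sipser and Spielman (1996). Codes in which any two words differ on a connected subgraph of an expander were also studied by Alon (2024).

## 8 Conclusions and Future Work

Convex regions can represent every satisfiable QC datalog KB in a number of dimensions that is linear in the number of constants. We have shown that polyhedral regions can nonetheless need exponentially many half-spaces, and input-convex scoring functions exponentially many neurons. This already happens for a transitive relation with two monotone maps, and additional dimensions do not help. A compact and exact method of either kind must therefore restrict the ontology or the data.

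Several questions remain. It would be useful to characterize the programs that admit polynomially many half-spaces for all databases, since Propositions 3 and 6 only give conditions on either side. The base of the exponential for relations of arity three or more is also open. Finally, our arguments rely on exact satisfaction, and we do not know how the required size depends on the error when rules only have to hold approximately.

## Appendix

### A.1 Proof of Proposition 2

The following lemma is also used for Proposition 5.

**Lemma 1.** *Let $Q$ be a finite poset with least element $0$ and greatest element $1\neq0$. Suppose that a group of automorphisms of $Q$ is generated by $k$ elements and has $o$ orbits. Then $Q$ is a testable subset of an ordered system whose poset consists of $k+2o$ disjoint copies of $Q$.*

*Proof.* For $a\in Q$, let $\mathrm{up}_a$ send all $b\ge a$ to $1$ and fix the other elements. Let $\mathrm{down}_a$ send all $b\le a$ to $0$ and fix the other elements. Both maps preserve the order.

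Let $U\ne\emptyset,Q$ be an up-set. Applying $\mathrm{up}_a$ for every $a\in U$ sends $U$ to $1$ and fixes $Q\setminus U$. Then applying $\mathrm{down}_a$ for every $a\notin U$ sends $Q\setminus U$ to $0$ and fixes $1$.

Put $t=k+2o$. Let $g_0,\dots,g_{t-1}$ list the generators of the group, together with $\mathrm{up}_a$ and $\mathrm{down}_a$ for one $a$ from each orbit. As the group is finite, each of its elements $\gamma$ is a composition of generators. Moreover $\mathrm{up}_{\gamma(a)}=\gamma\circ\mathrm{up}_a\circ\gamma^{-1}$, and similarly for $\mathrm{down}$. So all maps $\mathrm{up}_a$ and $\mathrm{down}_a$ are compositions of the $g_i$.

Let $P=Q\times\mathbb Z_t$, with $(a,i)\le(b,j)$ iff $i=j$ and $a\le b$. Identify $Q$, including its elements $0$ and $1$, with $Q\times\{0\}$. The maps $f(a,i)=(a,i+1)$ and $g(a,i)=(g_i(a),i)$ preserve the order, and $f^{t-i}\circ g\circ f^i$ restricts to $g_i$ on $Q$. Hence $Q$ is testable. ∎

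To prove Proposition 2, add a fresh binary relation $I$ to $\mathcal M$, with the facts $I(a,a)$ for $a\in O$. Below, $R$ ranges over $I$ and the relation names of $\Sigma$. Let $R^\circ$ be the extension of $R$ if it is binary, and $\{(a,a)\mid R(a)\in\mathcal M\}$ if it is unary.

Let $Q$ have a least element, a greatest element, and two elements $a_R^-$ and $a_R^+$ for each $R$ and each $a\in O$. Apart from those involving the least or greatest element, the strict comparisons are $a_R^-<b_R^+$ for $(a,b)\in R^\circ$. Lemma 1, applied to the trivial group, gives a system $\mathcal P$ with $2|Q|^2$ elements in which $Q$ is testable.

The database $D'$ consists of $\mathcal M$, the facts about $I$, the database $D(\mathcal P)$, and the facts $L_R^-(a,a_R^-)$ and $L_R^+(a,a_R^+)$, for fresh relation names $L_R^\pm$. The program $\Sigma'$ consists of $\Sigma\cup\Sigma_0$ and, for binary and unary $R$ respectively, the QC rules
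$$\begin{aligned}R(X,Y)\wedge L_R^-(X,X')\wedge L_R^+(Y,Y')&\to T(X',Y'),\\ R(X)\wedge L_R^-(X,X')\wedge L_R^+(X,Y')&\to T(X',Y').\end{aligned}$$
By construction, $D'$ is a model of $\Sigma'$.

Let $\eta$ be as in the statement. By convexity, each trace contains the corresponding convex hull. Conversely, let $R$ be binary and $(x,y)\in\mathrm{tr}_O(R)$. Put $x'=\sum_a x_ae_{a_R^-}$ and $y'=\sum_b y_be_{b_R^+}$. The convexity of $\eta(L_R^\pm)$ and the new rule give $(x',y')\in\mathrm{tr}_Q(T)$, which equals $\mathrm{SD}(Q)$ by Proposition 1.

Given the supports of $x'$ and $y'$, a convex combination witnessing this can only use pairs $a_R^-<b_R^+$. So $x\oplus y$ lies in the convex hull of the tuples of $R^\circ$. For unary $R$, the same argument with $y=x$ shows that $x$ is supported on the extension of $R$.

Finally, suppose that $\iota(x)=\iota(y)$ for $x,y\in\Delta_O$. Since $(x,x)\in\mathrm{tr}_O(I)$, also $(x,y)\in\mathrm{tr}_O(I)$, and hence $x=y$. Thus $\iota$ is injective on $\Delta_O$, which means that the vectors $\eta(a)$ are affinely independent. ∎

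### A.2 Proof of Proposition 4

We identify each relation name with its extension in $\mathcal M$ and use the regions (6).

For given $S_1,\dots,S_{k-1}$, there is a least set $S_k$ that completes them to a cover. So $2^{(k-1)n}$ cover inequalities suffice, and $k(n+2)$ further inequalities define $\Delta_O^k$.

If $(a_1,\dots,a_k)\in R$, then $(e_{a_1},\dots,e_{a_k})$ satisfies all cover inequalities. Otherwise, it violates the one for the cover $S_i=O\setminus\{a_i\}$. Hence exactly the facts of $\mathcal M$ are satisfied.

Now suppose that an assignment $X\mapsto x_X$ satisfies a body $B_1\wedge\dots\wedge B_t$. Let $V_j$ be the set of variables of $B_1,\dots,B_j$, and let $J_j\subseteq O^{V_j}$ be the set of matches of these atoms in $\mathcal M$. We show by induction that $(x_X)_{X\in V_j}\in\widehat{J_j}$. The case $j=1$ is immediate. Let $j>1$ and let $(S_X)_{X\in V_j}$ be a cover of $J_j$.

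Suppose first that $B_j$ has no variable in $V_{j-1}$. Then the cover restricts to a cover of $J_{j-1}$ or to a cover of the matches of $B_j$, since two uncovered matches could otherwise be combined. The required inequality follows.

Suppose next that $B_j$ shares exactly the variable $Y$ with $V_{j-1}$. Let $O_1$ be the set of values of $Y$ in uncovered tuples of $J_{j-1}$. Let $O_2$ be the set of its values in uncovered matches of $B_j$. Both sets are disjoint from $S_Y$. They are also disjoint from each other, since a common value would give an uncovered tuple of $J_j$.

Replacing $S_Y$ by $S_Y\cup O_1$ yields a cover of $J_{j-1}$. Replacing it by $S_Y\cup O_2$ yields a cover of the matches of $B_j$. Adding the two corresponding inequalities gives
$$\sum_{X\in V_j}x_X(S_X)+x_Y(S_Y\cup O_1\cup O_2)\ge2 .$$
The second term is at most $1$, so the first is at least $1$. This completes the induction.

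If the body belongs to a constraint, then $J_t$ is empty. The cover by empty sets then gives $0\ge1$, so the body cannot have been satisfied.

If the rule has head $H(X_1,\dots,X_k)$, let $(S_1,\dots,S_k)$ be a cover of $H$ and put $S_X=\bigcup_{i:X_i=X}S_i$. Since $\mathcal M$ satisfies the rule, these sets cover $J_t$. Therefore
$$\sum_ix_{X_i}(S_i)\ge\sum_Xx_X(S_X)\ge1,$$
and the head is satisfied. ∎

### A.3 Proof of Proposition 5

We use two elementary facts about convex functions on a convex set.

- **(F1)** If a sum of convex functions is affine, then each summand is affine.
- **(F2)** A convex function that attains its maximum at a relative interior point is constant.

In Lemmas 2–4, $(U_c)_{c\in C}$ is a generic family in $Q$, and $E$ is the affine hull of $\Delta_Q^2$. For $B\subseteq Q$, define $\ell_B(x,y)=x(B)-y(B)$ on $E$, and abbreviate $\ell_{U_c}$ as $\ell_c$. Note that $\ell_Q=0$, and that if $0\notin B$ then
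$$\ell_B(e_a,e_0)=\begin{cases}1&\text{if }a\in B,\\0&\text{otherwise.}\end{cases}\tag{7}$$
For a partition $\Pi$ of $Q$, let $\Phi_\Pi$ be the convex hull of the points $e_a\oplus e_b$ for which $a\le b$ and $a,b$ lie in the same block.

**Lemma 2.** *If all blocks of $\Pi$ are connected, then the affine functions on $E$ that vanish on $\Phi_\Pi$ are exactly the linear combinations of the $\ell_B$, $B\in\Pi$.*

*Proof.* Every affine function on $E$ can be written as $\sum_a(u_ax_a+v_ay_a)$, because $\sum_ax_a=1$. It vanishes on $\Phi_\Pi$ iff $u_a+v_b=0$ whenever $a\le b$ lie in the same block. The pairs with $a=b$ say that $v=-u$. By connectedness, the remaining pairs then say that $u$ is constant on each block. ∎

Write $\Phi_c$ for $\Phi_\Pi$ with $\Pi=\{U_c,Q\setminus U_c\}$. These two blocks are connected, since they contain $1$ and $0$ respectively. By Lemma 2, the affine hull of $\Phi_c$ is the hyperplane $\{\ell_c=0\}$. By (7), these hyperplanes are distinct.

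Call a function on $E$ *$c$-flat* if it agrees with an affine function on $\Phi_c$.

**Lemma 3.** *If $h$ is $c$-flat for at least three indices $c$, there is a unique affine function $p_h$ that agrees with $h$ on every $\Phi_c$ for which $h$ is $c$-flat.*

*Proof.* For each such $c$, choose an affine function $q_c$ that agrees with $h$ on $\Phi_c$.

For $c\ne c'$, let $\Pi$ be the partition of $Q$ into the four cells determined by $U_c$ and $U_{c'}$. The two set differences are connected by genericity. The other two cells are connected since they contain $1$ and $0$ respectively. As $\Phi_\Pi\subseteq\Phi_c\cap\Phi_{c'}$, Lemma 2 and $\ell_Q=0$ give
$$q_c-q_{c'}=\alpha_{cc'}\,\ell_c-\alpha_{c'c}\,\ell_{c'}+\gamma_{cc'}\,\ell_{U_c\cap U_{c'}} .\tag{8}$$

For three distinct indices, consider the six functions $\ell_B$ given by the three sets and their pairwise intersections. By (7) and the second condition of Definition 4, they can be evaluated so as to give the monomials $b_1,b_2,b_3,b_1b_2,b_1b_3,b_2b_3$ on all of $\{0,1\}^3$. They are thus linearly independent. In particular, the coefficients in (8) are unique, and the notation is consistent with exchanging $c$ and $c'$.

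Summing (8) over the pairs $(c,c')$, $(c',c'')$ and $(c'',c)$ gives zero. Comparing coefficients, we find $\gamma_{cc'}=0$ and $\alpha_{cc'}=\alpha_{cc''}$. So $\alpha_{cc'}$ is a number $\alpha_c$ that depends only on $c$. By (8), the function $p_h=q_c-\alpha_c\ell_c$ does not depend on $c$, and it agrees with $h$ on each of the sets $\Phi_c$ in question. It is unique because an affine function that vanishes on two distinct hyperplanes is zero. ∎

The next lemma is the main step.

**Lemma 4.** *Let $s:E\to\mathbb R$ be computed by a convex circuit of fan-in $r$, and suppose that $\{z\in\Delta_Q^2\mid s(z)\le\lambda\}=\mathrm{SD}(Q)$. Then the circuit has at least $|C|/2^{r+2}$ gates.*

*Proof.* Let $z_c$ be the average of the points $e_a\oplus e_b$ that generate $\Phi_c$. It lies in the relative interior of $\Phi_c$. As all its coordinates are positive, it also lies in the interior of $\Delta_Q^2$ in $E$.

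By (5), points near $z_c$ with $\ell_c>0$ have $s>\lambda$, whereas $s\le\lambda$ on $\Phi_c$. By continuity $s(z_c)=\lambda$, and by (F2) we have $s=\lambda$ on all of $\Phi_c$.

Call a node *regular* if it is $c$-flat for at least three indices $c$. Say that a node $h$ *bends at $c$* if it is $c$-flat and one of the following holds:

- $h$ is not regular;
- $h$ is regular, but does not coincide with $p_h$ on any neighbourhood of $z_c$ in $E$.

Affine nodes never bend. The output is regular with $p_s=\lambda$, and it bends at every $c$. We assign $c$ to the first node that bends at $c$, which must be a gate. By this choice:

> $(\ast)$ Every earlier node $h'$ that is $c$-flat is regular, and it equals $p_{h'}$ both on $\Phi_c$ and near $z_c$.

It suffices to show that each gate $h$ is assigned at most $2^{r+2}$ indices. If $h$ is not regular, it is assigned at most two. So let $h$ be regular, and let $c$ be assigned to $h$.

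*Sum gates.* Suppose that $h=\sum_iw_ih_i$. By (F1), each $h_i$ is flat for every index for which $h$ is flat. Hence each $h_i$ is regular, and $p_h=\sum_iw_ip_{h_i}$ by uniqueness. By $(\ast)$, we get $h=p_h$ near $z_c$, contradicting the fact that $h$ bends at $c$. So regular sum gates are assigned no indices.

*Activation gates.* Suppose that $h=\sigma(h_1,\dots,h_k)$ with $k\le r$. Let $V_h$ be the linear span of the constant function $1$, the function $p_h$, and the functions $p_{h_i}$ for the regular nodes $h_i$. This space does not depend on $c$, and its dimension is at most $r+2$. We claim that $\ell_c\in V_h$.

Let $I$ be the set of $i$ for which $h_i$ is $c$-flat, and let $J$ contain the other indices. Affine nodes are $c$-flat, so $\sigma$ is non-decreasing in the arguments from $J$. Write $\mathbf h=(h_1,\dots,h_k)$ and $t^*=\mathbf h(z_c)$. Choose an affine function $A(t)=\alpha_0+\sum_i\alpha_it_i$ with $A\le\sigma$ and $A(t^*)=\sigma(t^*)$. Monotonicity gives $\alpha_j\ge0$ for $j\in J$.

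On $\Phi_c$, the function $A\circ\mathbf h-h$ is convex and non-positive, and it vanishes at $z_c$. By (F2), it vanishes on all of $\Phi_c$. This has two consequences. First, $\mathbf h(\Phi_c)$ is contained in the convex set
$$Z=\{t\in\mathbb R^k\mid\sigma(t)=A(t)\}.$$
Second, $\sum_{j\in J}\alpha_jh_j$ is affine on $\Phi_c$, so (F1) gives $\alpha_j=0$ for all $j\in J$. Decreasing a coordinate from $J$ therefore leaves $A$ unchanged and does not increase $\sigma$. Since $A\le\sigma$, the set $Z$ is closed under such decreases.

Consider the affine subspace
$$W=\{t\in\mathbb R^k\mid\text{there is }z\in E\text{ with }t_i=p_{h_i}(z)\text{ for all }i\in I\}.$$
By $(\ast)$, we have $\mathbf h(z)\in W$ for $z\in\Phi_c$ and for $z$ near $z_c$. There are two cases.

*Case 1: $t^*$ is an interior point of $Z\cap W$ in $W$.* By continuity, $\mathbf h(z)\in Z$ for $z$ near $z_c$. Near $z_c$, the node $h$ thus equals
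$$q=\alpha_0+\sum_{i\in I}\alpha_ip_{h_i}\in V_h .$$
Since $h$ bends at $c$, the affine function $q-p_h$ is non-zero. It vanishes on $\Phi_c$ near $z_c$, so it is a non-zero multiple of $\ell_c$. Hence $\ell_c\in V_h$.

*Case 2: $t^*$ is not an interior point of $Z\cap W$ in $W$.* By the supporting hyperplane theorem in $W$, there is a linear function $\beta(t)=\sum_i\beta_it_i$, non-constant on $W$, whose maximum on $Z\cap W$ is attained at $t^*$. As $Z\cap W$ is closed under decreasing the coordinates from $J$, we have $\beta_j\ge0$ for $j\in J$.

The function $\beta\circ\mathbf h$ is therefore convex on $\Phi_c$, where it is maximal at $z_c$. By (F2) it is constant on $\Phi_c$, and by (F1) we get $\beta_j=0$ for $j\in J$. It follows that
$$q=\sum_{i\in I}\beta_ip_{h_i}-\beta(t^*)\in V_h$$
vanishes on $\Phi_c$. It is non-zero because $\beta$ is non-constant on $W$. So $q$ is a non-zero multiple of $\ell_c$, and again $\ell_c\in V_h$. This proves the claim.

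Finally, evaluate the functions in $V_h$ at the points $(e_a,e_0)$, for $a\in Q$. This gives a subspace of $\mathbb R^Q$ of dimension at most $r+2$. By (7), it contains the indicator vector of $U_c$ for every $c$ assigned to $h$. The vectors of such a subspace are determined by a fixed set of at most $r+2$ coordinates, so at most $2^{r+2}$ of them are 0/1 vectors. The sets $U_c$ are distinct, so the lemma follows. ∎

It remains to construct large generic families in small posets. Let $\mathcal G$ be a graph with vertex set $V$ and no isolated vertices, and let $\Lambda$ be a finite alphabet. Let $Q(\mathcal G,\Lambda)$ consist of the sets
$$\{z\in\Lambda^V\mid(z_v,z_w)\in B\},\qquad\{v,w\}\text{ an edge of }\mathcal G,\quad B\subseteq\Lambda^2,$$
ordered by inclusion. Its least element is $\emptyset$ and its greatest element is $\Lambda^V$. For $c\in\Lambda^V$, let $U_c$ be the up-set of all members that contain $c$.

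**Lemma 5.** *Let $C\subseteq\Lambda^V$ with $|C|\ge3$. Suppose that:*

- *(a) for distinct $c,c'\in C$, the set $\{v\mid c_v\ne c'_v\}$ induces a connected subgraph of $\mathcal G$;*
- *(b) any three distinct words of $C$ have pairwise distinct restrictions to the endpoints of some edge.*

*Then $(U_c)_{c\in C}$ is generic.*

*Proof.* The second condition of Definition 4 follows from (b), since $B$ can be chosen to contain any subset of the three restrictions.

For the first condition, write $[c]_v=\{z\mid z_v=c_v\}$ and, for an edge $\{v,w\}$, write $[c]_{vw}=[c]_v\cap[c]_w$. These sets belong to $Q(\mathcal G,\Lambda)$. Let $A\in U_c\setminus U_{c'}$ be defined on the edge $\{v,w\}$. Then $c$ and $c'$ differ at one of its endpoints, say $v$. Hence $A\supseteq[c]_{vw}\subseteq[c]_v$ is a path within $U_c\setminus U_{c'}$.

If $c$ and $c'$ differ at two adjacent vertices $v$ and $w$, then $[c]_v\supseteq[c]_{vw}\subseteq[c]_w$ is also such a path. By (a), these paths connect all of $U_c\setminus U_{c'}$. ∎

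**Lemma 6.** *There is a finite alphabet $\Lambda$ such that, for infinitely many $m$, there are a connected $402$-regular Cayley graph on $m$ vertices and a set $C\subseteq\Lambda^V$ with $|C|\ge2^m$ that satisfies (a) and (b).*

*Proof.* Put $\delta=402$. Applied to the prime $401$, the construction of Lubotzky, Phillips, and Sarnak (1988) gives infinitely many simple, connected, $\delta$-regular Cayley graphs whose adjacency eigenvalues other than $\delta$ have absolute value at most $2\sqrt{401}<\delta/10$. Fix one of them, with group $V$ of order $m$, symmetric generating set $S$, and edges $\{v,vs\}$.

Let $e(X,Y)$ be the number of adjacent ordered pairs in $X\times Y$. The expander mixing lemma (Alon and Chung 1988) gives
$$\Big|e(X,Y)-\frac{\delta|X||Y|}{m}\Big|\le\frac{\delta}{10}\sqrt{|X||Y|}.\tag{9}$$
In particular, any two sets with more than $m/10$ vertices each are joined by an edge.

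Let $\Lambda=\mathbb F_{409}^{\,S}$. Fix a Reed–Solomon code in $\Lambda$ of codimension $134$ and minimum distance $135$. Given a labelling $c$ of the edges by elements of $\mathbb F_{409}$, let $c_v\in\Lambda$ list the labels of the edges $\{v,vs\}$, $s\in S$. Let $C$ be the space of labellings for which every $c_v$ is a codeword, viewed as a subset of $\Lambda^V$. Its dimension is at least $201m-134m$, so $|C|\ge2^m$.

For (a), let $c\ne c'$, and let $X$ be a component of the subgraph induced by $\{v\mid c_v\ne c'_v\}$. At each $v\in X$, the two labellings differ on more than $\delta/3$ edges, and the other endpoints of these edges also lie in $X$. By (9),
$$\frac{\delta|X|}{3}<e(X,X)\le\frac{\delta|X|^2}{m}+\frac{\delta|X|}{10}.$$
Hence $|X|>7m/30>m/5$. Two such components would be joined by an edge, so there is only one.

For (b), take distinct $c^1,c^2,c^3\in C$. If they are pairwise distinct at some vertex, any edge at that vertex will do. Otherwise, let $X_i$ be the set of vertices at which $c^i$ differs from the other two words. For $i\ne j$, the set $X_i\cup X_j$ is exactly where $c^i$ and $c^j$ differ, so it has more than $m/5$ elements. At least two of the sets $X_i$ therefore have more than $m/10$ elements. An edge between these two sets distinguishes all three words. ∎

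We can now complete the proof of Proposition 5. Take $\mathcal G$ and $C$ from Lemma 6, and let $Q=Q(\mathcal G,\Lambda)$. Since the degree and the alphabet are fixed, $|Q|=\Theta(m)$.

The poset $Q$ also has only $O(m)$ comparable pairs. Indeed, if $\emptyset\ne A\subseteq A'\ne\Lambda^V$, then the edges on which $A$ and $A'$ are defined must share a vertex. Otherwise, we could choose a word inside $A$ and outside $A'$.

The group $V$ acts on $\mathcal G$ by left multiplication, and hence acts on $Q$ by automorphisms. It has $402$ generators and at most $402\cdot2^{|\Lambda|^2}$ orbits on $Q$. By Lemma 1, $Q$ is testable in an ordered system $\mathcal P$ consisting of a bounded number of copies of $Q$. The database $D'_n=D(\mathcal P)$ thus has $n=\Theta(m)$ constants and $O(n)$ facts, and it is a model of $\Sigma_0$.

Let $\eta$ and $s$ be as in the statement, with $s$ computed by a convex circuit of fan-in $r$. Then $\eta(T)$ is closed and convex, so $\mathrm{tr}_Q(T)=\mathrm{SD}(Q)$ by Proposition 1. Composing the circuit with the affine map $(x,y)\mapsto\iota(x)\oplus\iota(y)$ only changes its affine nodes. By Lemmas 4 and 5, it has at least $2^{m-r-2}$ gates. Since $m\ge\varepsilon n$ for an absolute constant $\varepsilon>0$, the result follows. ∎

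### A.4 Proof of Proposition 6

Let $O$ be the set of constants of $\mathcal M$, and embed $a\in O$ as $e_a$. A unary relation $A$ is given the region $\{x\in\Delta_O\mid x(A)\ge1\}$. For a binary relation $R$ and a number $K\ge1$, let
$$R^K=\{(x,y)\in\Delta_O^2\mid x_a\le K\,y(R[\{a\}])\text{ and }y_a\le K\,x(R^{-1}[\{a\}])\text{ for all }a\in O\}.$$
These regions are defined by at most $4n+4$ inequalities, and they grow with $K$. On the vertices of the simplex, they satisfy exactly the facts of $\mathcal M$.

**Lemma 7.** *Suppose that $X\mapsto x_X$ satisfies a QC body with $t$ atoms, when each binary $R$ is interpreted as $R^K$. Let $X$ be a variable of the body and let $x_X(\{a\})>0$. Then the body has a match $\mu$ in $\mathcal M$ with $\mu(X)=a$ such that, for every variable $Y$,*
$$x_Y(\{\mu(Y)\})\ge x_X(\{a\})/(nK)^{t+1}.$$

*Proof.* The binary atoms form a forest on the variables. Root the component of $X$ at $X$, and give $X$ the value $a$. Root the other components arbitrarily, and give each of their roots a value of mass at least $1/n$.

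If a variable has received a value of mass $w>0$, the inequalities of $R^K$ provide a compatible value of mass at least $w/(nK)$ for each of its children. Every variable is reached in at most $t$ such steps. All chosen values have positive mass, so the unary atoms are also matched. ∎

Since $\mathcal M$ satisfies the program, the lemma has three consequences. The body of a constraint is never satisfied. If the body of a rule with a unary head is satisfied, then so is its head. If the body of a rule with head $H(X,Y)$ is satisfied, then $(x_X,x_Y)\in H^{K'}$ for $K'=(nK)^{t+1}$, as is seen by applying the lemma at $X$ and at $Y$.

For the first part of the proposition, process the binary relations in a topological order of the dependency graph. Interpret $H$ as $H^{K_H}$, choosing $K_H\ge1$ such that $K_H\ge(nK)^{t+1}$ for each rule with head relation $H$. Here $t$ is the length of the body, and $K$ is the largest parameter of a binary relation in it, or $1$ if there is none. All rules and constraints are then satisfied.

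For the second part, interpret each binary $R$ as $\bigcup_{K\ge1}R^K$. This is an increasing union of convex sets, so it is convex. An assignment that satisfies a body already does so for some finite $K$, so all rules and constraints hold. Within $\Delta_O^2$, membership in the union depends only on which coordinates are positive. The region is therefore described by the $2n$ coordinate functions and the two polynomials $\sum_ax_a-1$ and $\sum_ay_a-1$. The unary regions are described in the same way by $n+1$ linear polynomials. ∎
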